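# Sharp trade-offs between symbols and transmissions in communication plans for concave error models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto and Dimarogonas synthesize safe communication plans by rounding a scalar bound on the tracking error to $M$ levels. We determine how many transmissions this rounding wastes, compared with the best plan that the unrounded bound certifies. We assume that the bound starts in steady state, contracts affinely with positive slope under transmission and grows concavely otherwise, and that the input constraint is inactive. The safety margins range over a fixed interval above the steady-state error, wide enough that some margins forbid a silent step and others allow one. For the best placement of the levels, the worst-case waste per step is $(h+o(1))/\ln M$, where $h>0$ is an entropy of the error model. The lower bound holds for every planner that reads each margin through a fixed $M$-valued label. The uniform partition has the same order with a strictly larger constant. On corridors of constant but unspecified width, the uniform partition still wastes $\Theta(1/\ln M)$ in the worst case. Levels placed on periodic orbits waste only $O(M^{-2/3})$, and waste nothing outside a set of widths of measure $\exp(-\Omega(M^{1/3}))$. Both exponents are optimal.

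## I. Introduction

When a control loop is closed over a network, each transmission consumes energy and bandwidth. Event-triggered and self-triggered schemes save these resources by letting the plant run without feedback for as long as possible [2]. Under safety constraints, the transmission times can also be planned in advance, for instance by mixed-integer programming [3].

Hashimoto and Dimarogonas [1] gave a planning method for nonlinear plants in non-convex free spaces. They bound the distance from a reference trajectory by a scalar recursion, round this recursion to $M$ equally spaced levels, and search the resulting *symbolic error system* for a plan with few transmissions. They observe numerically that a larger $M$ saves transmissions, but give no bound on the loss.

In this paper we ask how small this loss can be made, at a given $M$, by any choice of levels. We answer the question under Assumptions 1 and 2 below. These require an affine contraction under transmission and concave growth under silence, as in both error models simulated in [1]. They also require a steady-state start, an inactive input constraint and a fixed range of margins. The worst-case number of wasted transmissions per step is as follows.

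| Margins | Uniform levels of [1] | Best $M$ levels |
|---|---|---|
| Arbitrary (Theorem 1) | $(\ln(1/b)+o(1))/\ln M$ | $(h+o(1))/\ln M$ |
| Constant, any width (Theorem 2) | $\Theta(1/\ln M)$ | $\Theta(M^{-2/3})$ |

Here $b$ is the contraction factor and $0<h<\ln(1/b)$. For arbitrary margins, halving the waste therefore requires roughly squaring the number of symbols, even if the levels are tailored to the task. For corridors, the number of symbols needed for a waste $\varepsilon$ falls from $e^{\Theta(1/\varepsilon)}$ to $\Theta(\varepsilon^{-3/2})$.

The closest work on the size of abstractions is that of Delimpaltadakis and Gleizer [4]. They bound the average trajectory deviation of abstractions of autonomous systems, whereas we study the cost of the synthesized decisions. Our $h$ is defined in the spirit of topological entropy, as is the feedback entropy of [5], and the ratio $(\ln M)/h$ parallels the phrase length of variable-to-fixed codes [6].

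For corridors we use balanced words. Their optimality in related scheduling problems is classical [7], [8], and was proved for scalar filtering with costly observations in [9]. Their appearance in maps with a gap [10] and their cubic count [11] are also known. We claim none of these ideas as new. To our knowledge, the bounds in the table are.

Section II formulates the problem, and Section III compares plans. Sections IV and V treat arbitrary margins and corridors. Section VI evaluates $h$ for linear plants, and Section VII concludes.

**Notations.** For a binary word $u$, we write $|u|$ for its length, $N(u)$ for its number of ones and $u[k]$ for its prefix of length $k$. Powers denote repetition. We write $H(t)=-t\ln t-(1-t)\ln(1-t)$. Implied constants depend only on the error model and the range of margins.

## II. Problem formulation

### A. Error propagation model

In [1], the plant receives feedback at time $k$ if $c_k=1$. It applies the reference input if $c_k=0$, which we call a *silent* step. A $\delta$-ISS control Lyapunov function gives an upper bound $v_k$ on the tracking error, with $v_{k+1}=g_{c_k}(v_k)$ and

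$$g_1(v)=v-\alpha(\overline\alpha^{-1}(v))+\rho(w_{\max}),\qquad g_0(v)=\overline\alpha\big(L_x\underline\alpha^{-1}(v)+L_ww_{\max}\big).$$

Here $\underline\alpha,\overline\alpha,\alpha,\rho$ are the comparison functions of the Lyapunov function, $L_x,L_w$ are Lipschitz constants, and $w_{\max}>0$ bounds the disturbance. We use only the following properties.

**Assumption 1.** We have $g_1(v)=v_*+b(v-v_*)$ with $0<b<1$ and $v_*>0$. The map $g_0$ is continuous and concave on $[0,\infty)$, is $C^2$ on $(0,\infty)$, and satisfies $g_0(v)>v$ for all $v\ge0$. □

This holds if $L_x\ge1$, $\alpha<\overline\alpha$, and $\underline\alpha,\overline\alpha,\alpha$ are multiples of one power with exponent $\gamma\ge1$. Indeed, $g_0$ then has the concave form $(Av^{1/\gamma}+B)^\gamma$ with $A\ge1$ and $B>0$. The two simulations in [1] have $\gamma=1$ and $\gamma=2$.

For a word $u$, let $g_u$ apply the letters of $u$ from left to right. Put $v_\circ=g_0(v_*)$.

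### B. Tasks and symbolic error systems

The free space and the target enter through margins $m_1,\dots,m_L$. A plan $c\in\{0,1\}^L$ is *feasible* if $v_k\le m_k$ for $1\le k\le L$. By [1, Lemma 1], such a plan ensures safety and reachability, provided that it respects the input constraint.

**Assumption 2.** The input constraint is inactive, $v_0=v_*$, and the margins range over a fixed interval $[\underline\nu,\overline\nu]$ with $v_*<\underline\nu<v_\circ<\overline\nu$. □

A *task* is a sequence $m\in[\underline\nu,\overline\nu]^L$. We write $N^*(m)$ for the least number of ones in a feasible plan.

Every task can be realized in the plane. Take the plant $x_{k+1}=ax_k+u_k+w_k$ with the Euclidean error. Let the free space consist of disjoint squares of half-width $m_k$, centered at the reference points and joined by thin passages.

**Definition 1.** Let $S\subset[0,\overline\nu]$ be a finite set of *levels*. Let $\lceil v\rceil_S$ be the least level that is at least $v$, or $\infty$ if there is none. The *run* of a plan is
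$$s_0=\lceil v_*\rceil_S,\qquad s_{k+1}=\lceil g_{c_k}(s_k)\rceil_S .$$
The plan is *accepted* if $s_k\le m_k$ for $1\le k\le L$. It is *$S$-certified* if $\lceil v_k\rceil_S\le m_k$ for $1\le k\le L$. The least number of ones in an accepted plan is $N_S(m)$, with $N_S(m)=\infty$ if there is none. □

Since $s_k\ge v_k$, accepted plans are $S$-certified, and $S$-certified plans are feasible. The system of [1] corresponds to the uniform levels $U_M=\{i\overline\nu/M:1\le i\le M\}$.

**Problem 1.** Determine, as $M\to\infty$, the waste $E(U_M)$ and the optimal waste $E(M)=\inf_{|S|\le M}E(S)$, where
$$E(S)=\limsup_{L\to\infty}\ \sup_{m\in[\underline\nu,\overline\nu]^L}\frac{N_S(m)-N^*(m)}{L}.$$
Determine the same quantities when the margins are constant in time. □

## III. Comparing communication plans

Assumptions 1 and 2 hold throughout. Put
$$I=[v_*,\overline\nu],\qquad J=[v_*,v_\circ],\qquad d=(1-b)(v_\circ-v_*).$$
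A word is *admissible from* $y\in I$ if all its prefixes map $y$ into $I$.

**Lemma 1.**

(i) We have $g_0'\ge1$. For $v\ge v_*$, we have $g_0(v)-g_1(v)\ge v_\circ-v_*$ and $g_{10}(v)-g_{01}(v)\ge d$.

(ii) There are $\theta\in(0,1)$ and $D\ge1$ with the following property. If all proper prefixes of $u$ map $y\in I$ into $I$, then for $x,x'\in[v_*,y]$,
$$g_u'(x)\le D\theta^{|u|},\qquad g_u'(x)\le Dg_u'(x').$$

*Proof.* (i) A concave function with a slope below 1 would eventually fall below the identity. So $g_0'\ge1$, and $g_0-g_1$ is increasing. Concavity also gives
$$g_0(g_1(v))\ge bg_0(v)+(1-b)v_\circ=g_1(g_0(v))+d.$$

(ii) Let $\theta=1-\min\{g_0(0),g_1(0)\}/g_0(\overline\nu)$. On $I$, concavity gives $vg_c'(v)\le g_c(v)-g_c(0)\le\theta g_c(v)$. Multiplying along the trajectory yields $xg_u'(x)\le\theta^{|u|}g_0(\overline\nu)$, which is the first bound. The trajectories from $x$ and $x'$ are therefore $O(\theta^k)$ apart at time $k$. Since $\ln g_c'$ is Lipschitz on $I$, summing over $k$ gives the second bound. ∎

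We fix $\hat v\in(v_*,\underline\nu)$ and an integer $r\ge1$ such that
$$D(\hat v-v_*)<d,\qquad g_0(\hat v)<\overline\nu,\qquad g_{1^r}(\overline\nu)\le\hat v. \tag{1}$$

For words of equal length, write $\sigma\preceq\tau$ if each suffix of $\sigma$ has at least as many ones as the equally long suffix of $\tau$.

**Lemma 2.** Let $\sigma\ne\tau$ have equal length, and let $v\ge v_*$.

(i) If $\sigma\preceq\tau$ and their longest common suffix has length $i$, then $g_\tau(v)\ge g_\sigma(v)+db^i$.

(ii) If $N(\tau)\le N(\sigma)$, then some prefix $\tau[k]$ ends in 0 and satisfies $g_{\tau[k]}(v)\ge g_{\sigma[k]}(v)+d$.

*Proof.* (i) We use induction on the length. All slopes are at least $b$, so we may delete the common suffix and assume that $\sigma$ ends in 1 and $\tau$ in 0. If $\tau$ has no ones, the bound on $g_0-g_1$ proves the claim.

Otherwise write $\tau=\tau'10^j$ and let $\tau''=\tau'0^j1$. Moving the one to the right, one place at a time, gives $g_\tau(v)\ge g_{\tau''}(v)+d$ by Lemma 1(i). Moreover $\sigma\preceq\tau''$, and both words end in 1. The induction hypothesis gives $g_{\tau''}(v)\ge g_\sigma(v)$.

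(ii) The sequence $e_k=N(\tau[k])-N(\sigma[k])$ starts at 0, is not identically 0, and ends at a nonpositive value. Let $k$ be the first time at which it decreases to a nonpositive value. Then $e_j\ge0\ge e_k$ for $j<k$, so $\sigma[k]\preceq\tau[k]$. These prefixes end in 1 and 0 respectively, and (i) applies with $i=0$. ∎

In words, a transmission is more effective when it comes later. A plan that deviates from $\sigma$ without paying an extra transmission must at some time have a visibly larger error.

**Remark 1 (Exact arithmetic).** Without rounding, an optimal plan can be found in $O(L)$ operations. Put $\tilde m_L=m_L$ and $\tilde m_k=\min\{m_k,g_1^{-1}(\tilde m_{k+1})\}$. Every feasible plan satisfies $v_k\le\tilde m_k$. Let $\sigma$ be silent exactly when $g_0(v_k)\le\tilde m_{k+1}$. This plan is feasible.

Suppose that a feasible $\tau$ first falls behind $\sigma$ in its count of ones at time $k+1$. Then $\sigma[k]\preceq\tau[k]$, so the error of $\sigma$ at time $k$ is no larger than that of $\tau$. Since $\tau$ is silent at time $k$, so is $\sigma$, a contradiction. The losses below are thus the price of finitely many symbols. □

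## IV. Arbitrary margins

### A. The entropy of the error model

**Definition 2.** Let $P_T$ be the largest number of words $u$ of length $T$, admissible from $v_\circ$, whose intervals $g_u(J)$ are pairwise disjoint. The *entropy* of the model is $h=\lim_{T\to\infty}T^{-1}\ln P_T$. □

**Lemma 3.** The sequence $P_T$ is nondecreasing and the limit exists. With $a=\inf g_0'\ge1$,
$$0<h\le h_\infty(a,b):=\max_{0\le t\le1}\min\{H(t),\ t\ln(1/b)-(1-t)\ln a\}<\ln(1/b).$$

*Proof.* Appending a 1 preserves admissibility and disjointness. By (1), $g_{1^r}$ maps $I$ into $J$. So the words $u1^ru'$ show that $P_{T+r+T'}\ge P_TP_{T'}$. By Fekete's lemma, the limit exists and equals $\sup_T(\ln P_T)/(T+r)$. The words $1^r0$ and $1^{r+1}$ give $P_{r+1}\ge2$, hence $h>0$.

There are $\binom Tk$ words with $k$ ones, and each has an interval of length at least $b^ka^{T-k}|J|$. Disjoint intervals must fit into $I$, which gives $h\le h_\infty$. The last inequality holds because $H(1)=0$. ∎

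### B. Tasks that force extra transmissions

Let $u$ be admissible from $v_\circ$ and end in 0. Put $\sigma=u1^r$, and define the *block* of $u$ to be the margin sequence
$$m_k=\max\{\underline\nu,\ g_{\sigma[k]}(\hat v)\},\qquad 1\le k\le|\sigma|.$$

**Lemma 4.** For any concatenation of blocks, the concatenation of their words $\sigma$ is feasible. On each block, every $S$-certified plan has at least $N(\sigma)$ ones. It has at least $N(\sigma)+1$ ones if $S\cap g_u(J)=\emptyset$.

*Proof.* Each word $\sigma$ maps $[v_*,\hat v]$ into itself, which proves feasibility.

Let $\tau$ be the part of an $S$-certified plan on one block. The block is entered with an error bound of at least $v_*$, so $g_{\tau[k]}(v_*)\le m_k$ for all $k$. Suppose that $\tau\ne\sigma$ and $N(\tau)\le N(\sigma)$. Lemma 2(ii), Lemma 1(ii) and (1) give a time $k$ with
$$g_{\tau[k]}(v_*)\ge g_{\sigma[k]}(v_*)+d>g_{\sigma[k]}(\hat v).$$
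As $\tau[k]$ ends in 0, also $g_{\tau[k]}(v_*)\ge v_\circ>\underline\nu$. This violates the margin $m_k$.

Hence either $N(\tau)\ge N(\sigma)+1$ or $\tau=\sigma$. In the second case, some level lies between $g_u(v_*)$ and $m_{|u|}=g_u(\hat v)$, so $S$ meets $g_u(J)$. ∎

### C. Levels that absorb rounding errors

Put $d'=v_\circ-\underline\nu$. Call $S$ *$n$-fine* if it meets $[v_*,\underline\nu]$ and has the following property. For every $y\in[v_\circ,\overline\nu]$ and every $u$ admissible from $y$ with $|u|\le n$, the run along $u$ from $\lceil y-d'\rceil_S$ ends at a level at most $g_u(y)$.

**Lemma 5.** If $S$ is $n$-fine and $n\ge r$, then $E(S)\le1/(n-r+1)$.

*Proof.* Take an optimal plan, with trajectory $v_k$. Change its first zero to a one, keep the next $n-r$ letters, change the first zero after them, and continue in this way. This adds at most $\lceil L/(n-r+1)\rceil$ ones. It suffices to show that the run of the new plan satisfies $s_k\le\max\{v_k,\underline\nu\}$.

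A transmission never raises the level of a run, so the inequality holds up to the first change. Suppose that it holds at a time $k$ where the letter is changed, and put $y=v_{k+1}=g_0(v_k)$. By Lemma 1(i),
$$g_1(s_k)\le\max\{g_1(v_k),\underline\nu\}\le y-d'.$$
Fineness and monotonicity give $s_j\le v_j$ from time $k+1$ until the next change, or for $n$ further steps if that comes first.

If $n$ steps pass without a change, the last $r$ letters were ones. The level is then at most $\hat v<\underline\nu$, and only ones follow before the next change. ∎

**Lemma 6.** For every $n\ge1$ there is an $n$-fine set with $O(n^4P_n)$ levels.

*Proof.* Put $\epsilon=d'/(n+2)$, and consider the closed cells $G\subset I$ of the grid $\epsilon\mathbb Z$. Let $y_G=\max\{v_\circ,\max G\}$. Let $\mathcal F$ consist of the intervals $g_u(G)$ with $|u|\le n$ and $u$ admissible from $y_G$. Let $S$ consist of $v_*$ and a smallest set that meets every member of $\mathcal F$.

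*Fineness.* The interval $[y-d',y]$ contains consecutive cells $G_0,\dots,G_n$, listed from left to right. We claim that after $t$ letters the run is at most $g_{u[t]}(\max G_t)$. This holds for $t=0$ because $S$ meets $G_0$. If it holds for $t$, then the next unrounded value is at most $g_{u[t+1]}(\min G_{t+1})$. Since $S$ meets $g_{u[t+1]}(G_{t+1})$, the claim follows.

*Size.* For closed intervals, the least number of piercing points equals the largest size of a disjoint subfamily. (Repeatedly choose the leftmost right endpoint.) Split a disjoint subfamily of $\mathcal F$ into groups according to $G$, the length $|u|$, and the power of two $\lambda$ with $g_u'(v_*)\in[\lambda,2\lambda)$. Since $b^n\le g_u'(v_*)\le D$, there are $O(n^3)$ groups.

Within a group, Lemma 1(ii) shows that each $g_u(G)$ has length at least $\lambda\epsilon/D$. The interval $g_u([v_*,y_G])$ contains both $g_u(G)$ and $g_u(J)$, and has length at most $2D\lambda\overline\nu$.

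Order the group from left to right and keep every $j$th member, where $j=O(n)$ satisfies $(j-1)\epsilon>4D^2\overline\nu$. The kept words have disjoint intervals $g_u(J)$, so there are at most $P_n$ of them. Each group therefore has $O(nP_n)$ members. ∎

### D. The logarithmic law

**Theorem 1.** Under Assumptions 1 and 2, as $M\to\infty$,
$$E(M)=\frac{h+o(1)}{\ln M},\qquad E(U_M)=\frac{\ln(1/b)+o(1)}{\ln M}.$$
Moreover, for each $M$ there is a single task of length $L=M^{1+o(1)}$ with the following property. For every $S$ with $|S|\le M$, every $S$-certified plan has at least $N^*(m)+(h-o(1))L/\ln M$ ones.

*Proof.* *Best levels.* Take the largest $n$ for which the bound of Lemma 6 is at most $M$. Then $n=(1+o(1))(\ln M)/h$, and Lemma 5 gives the upper bound.

For the lower bound, let $T$ be least with $P_T\ge M\ln M$. Again $T=(1+o(1))(\ln M)/h$. Take $P_T$ words as in Definition 2 and append $1^r0$ to each. They remain admissible by (1), and their intervals remain disjoint.

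Concatenate their blocks into one task, of length $L=P_T(T+2r+1)$. Any $M$ levels miss at least $P_T-M$ of the intervals. By Lemma 4, the waste per step is at least
$$\frac{1-1/\ln M}{T+2r+1}.$$
The same bound holds when the task is repeated, so it also bounds $E(M)$.

*Uniform levels.* Let $\Delta=\overline\nu/M$. In the definition of fineness, let $e_t$ be $g_{u[t]}(y)$ minus the level of the run. Then $e_0\ge d'-\Delta$, and $e_{t+1}\ge be_t-\Delta$ as long as $e_t\ge0$. So for large $M$, the set $U_M$ is $n$-fine whenever $b^nd'\ge\Delta/(1-b)$. Lemma 5 gives the upper bound.

Conversely, for $j\ge r$ the word $u_j=1^r01^j0$ is admissible from $v_\circ$, and
$$g_{u_j}(J)\subset g_0\big([v_*+b^j(v_\circ-v_*),\ v_*+b^j(\overline\nu-v_*)]\big).$$
By (1), the intervals of $u_j$ and $u_{j+r}$ are disjoint. Both lie in $[v_\circ,v_\circ+g_0'(v_*)b^j\overline\nu]$.

For a suitable $j=\ln M/\ln(1/b)+O(1)$, this last interval is shorter than $\Delta$. One of the two intervals then contains no level. Repeating the corresponding block wastes one transmission every $j+O(1)$ steps, by Lemma 4. ∎

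The lower bound uses only certification, so it does not depend on how the plan is computed.

**Corollary 1.** Fix any map $\pi:[\underline\nu,\overline\nu]\to\{1,\dots,M\}$. Suppose that a planner always returns a feasible plan, and that its output depends on the task only through $\pi(m_1),\dots,\pi(m_L)$. Then it wastes at least $(h-o(1))/\ln M$ transmissions per step on the task of Theorem 1.

*Proof.* Changing $m_k$ within its class does not change the plan. Hence $v_k\le\inf\pi^{-1}(\pi(m_k))\le m_k$. The plan is therefore $S$-certified for the set $S$ of the infima of the classes. ∎

A symbolic error system is such a planner, since acceptance depends only on the largest level not exceeding each margin. With optimal levels, it is thus asymptotically the best planner of its precision.

## V. Corridors of constant width

We now take $m_k\equiv m\in[\underline\nu,\overline\nu]$, and ask for one set of levels that serves all widths $m$. Let $R^*(m)$ and $R_S(m)$ be the limits of $N^*/L$ and $N_S/L$. They exist by superadditivity, since trajectories and runs start at their lowest value. Put
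$$E_c(S)=\sup_m\big(R_S(m)-R^*(m)\big),\qquad B(S)=\{m:R_S(m)>R^*(m)\},$$
and let $|B(S)|$ denote Lebesgue measure.

### A. Balanced plans

For $\xi\in[0,1]$, let $\omega_n(\xi)$ be the word of length $n$ whose suffix of length $i$ has $\lfloor i\xi\rfloor$ ones, for every $i\le n$. Each of its factors of length $i$ has $\lfloor i\xi\rfloor$ or $\lfloor i\xi\rfloor+1$ ones.

Put $\mu_n(\xi)=g_{\omega_n(\xi)}(v_*)$. This is nondecreasing in $n$, and we call its limit $\mu(\xi)\le\infty$ the *peak* of $\xi$.

**Lemma 7.**

(i) The trajectory of $\omega_n(\xi)$ is at most $\mu_k(\xi)$ at time $k$. Hence $\mu(\xi)\le m$ implies $R^*(m)\le\xi$.

(ii) A plan of length $L$ with at most $\xi'L$ ones, where $\xi'<\xi$, has a prefix $\tau$ with $|\tau|\ge(\xi-\xi')L$ and $\omega_{|\tau|}(\xi)\preceq\tau$. Hence $R^*(m)<\xi$ implies $\mu(\xi)\le m$.

(iii) If $n>\ell\ge1$ and $\mu_{n-1}(\xi)\le\overline\nu$, then $\mu_n(\xi)-\mu_\ell(\xi)\le D\overline\nu\theta^\ell$.

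(iv) If $\mu(\xi)\in[\underline\nu,\overline\nu]$, then $R^*(\mu(\xi))=\xi$.

*Proof.* (i) The prefix of length $k$ is $\preceq\omega_k(\xi)$, so Lemma 2(i) applies.

(ii) Choose $k$ to minimize $N(c[k])-k\xi$. The minimum lies between $-k$ and $-(\xi-\xi')L$. By minimality, each suffix of $c[k]$ of length $i$ has at most $\lfloor i\xi\rfloor$ ones. If the plan is feasible, Lemma 2(i) gives $\mu_k(\xi)\le m$. Now let $L\to\infty$.

(iii) The word $\omega_n(\xi)$ ends in $\omega_\ell(\xi)$. Apply (i) and Lemma 1(ii) to this suffix.

(iv) If $\xi'<\xi$, then $\omega_n(\xi)\preceq\omega_n(\xi')$, and their common suffix has bounded length as $n\to\infty$. So $\mu(\xi')>\mu(\xi)$ by Lemma 2(i). The claim now follows from (i) and (ii). ∎

Let $\xi=p/q$ be in lowest terms, with $\mu(\xi)\le\overline\nu$. Since $\omega_{nq}(\xi)=\omega_q(\xi)^n$, the peak is a fixed point of $g_{\omega_q(\xi)}$. Its periodic orbit $O(\xi)$ consists of points $z_0,\dots,z_{q-1}$ with $g_{\omega_j(\xi)}(z_j)=\mu(\xi)$. By Lemma 7(i), they lie in $[v_*,\mu(\xi)]$.

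If this orbit consists of levels, it dominates the run of the periodic plan. Therefore
$$O(\xi)\subset S\ \text{ and }\ \mu(\xi)\le m\quad\Longrightarrow\quad R_S(m)\le\xi. \tag{2}$$

The next two lemmas show that different orbits cannot share levels, and that nearly optimal plans need levels along the whole orbit.

**Lemma 8.** Let $Q$ be a set of fractions with denominators at most $\ell$, whose peaks are at most $\overline\nu$ and within $d/2$ of each other. Then the points $z_j$ of all the orbits $O(\xi)$, $\xi\in Q$, are pairwise at least $db^{2\ell}/2$ apart.

*Proof.* A point of $O(\xi)$ entered by the letter 1 is at most $g_1(\mu(\xi))$.

Now let $z\in O(\xi)$ be entered by the letter 0, and let $\tau$ be the last $n+1$ letters of its periodic past. The suffix of $\tau$ of length $i+1$ has at most $\lfloor i\xi\rfloor+1$ ones, so $\omega_n(\xi)1\preceq\tau$. Lemma 2(i) gives $z\ge g_1(\mu_n(\xi))+d$. In the limit, $z\ge g_1(\mu(\xi))+d$.

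Hence two points of these orbits that are entered by different letters are at least $d/2$ apart.

Distinct pairs $(\xi,j)$ have distinct periodic pasts, because the past has density $\xi$ and least period $q$. By the Fine–Wilf theorem [12], sequences with periods $q$ and $q'$ that agree in $q+q'$ consecutive places are identical. So two such pasts differ within their last $2\ell$ letters. The common letters after the last difference shrink the gap $d/2$ by a factor of at least $b^{2\ell}$ and no more. ∎

Fix an integer $K\ge1$ such that, for every $\ell\ge1$,
$$\epsilon_\ell:=D\overline\nu\theta^{K\ell}<\min\{db^{3\ell}/4,\ \overline\nu-g_0(\hat v)\}.$$

**Lemma 9.** Let $\xi=p/q<1$ with $q\le\ell$ and $\mu(\xi)\le\overline\nu$. Suppose that $R_S(m)<\xi+1/(K\ell^2)$ for some $m\le\mu(\xi)+\epsilon_\ell$. Then every point of $O(\xi)$ is at distance less than $db^{2\ell}/4$ from a level.

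*Proof.* Put $n=K\ell$, and choose $\xi'$ strictly between $\max\{\xi,R_S(m)\}$ and $\xi+1/(n\ell)$. For $i\le n$ we have $i\xi<i\xi'<i\xi+1/q$. Hence $\omega_n(\xi')=\omega_n(\xi)$.

Apply Lemma 7(ii) to a long accepted plan with the fewest ones. We obtain a time $k$ such that the preceding $n$ letters $\tau$ satisfy $\omega_n(\xi)\preceq\tau$. By Lemmas 7(iii) and 2(i),
$$\mu(\xi)-\epsilon_\ell\le\mu_n(\xi)\le g_\tau(v_*)\le s_k\le\mu(\xi)+\epsilon_\ell .$$
Since $2\epsilon_\ell<db^\ell$, Lemma 2(i) forces $\tau$ to end in $\omega_\ell(\xi)$. So for $j<q$,
$$g_\tau(v_*)\le g_{\omega_j(\xi)}(s_{k-j})\le s_k .$$
The middle term is within $\epsilon_\ell$ of $\mu(\xi)=g_{\omega_j(\xi)}(z_j)$. All slopes are at least $b$, so $|s_{k-j}-z_j|\le\epsilon_\ell b^{-\ell}<db^{2\ell}/4$. ∎

### B. Optimal levels for corridors

We use the following theorem of Kruyswijk and Meijer [13]. If $q_i$ is the least denominator of a fraction in $((i-1)/n,\,i/n]$, then $\sum_{i=1}^nq_i=O(n^{3/2})$.

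**Theorem 2.** Under Assumptions 1 and 2, as $M\to\infty$,
$$\inf_{|S|\le M}E_c(S)=\Theta(M^{-2/3}),\qquad \inf_{|S|\le M}|B(S)|=\exp(-\Theta(M^{1/3})).$$
One set of levels attains both orders. In contrast, $E_c(U_M)=\Theta(1/\ln M)$.

*Proof.* *Construction.* Let $F$ contain all fractions in $[0,1]$ with denominator at most $\ell$. Add a fraction of least denominator from each interval $((i-1)/\ell^2,\,i/\ell^2]$ with $1\le i\le\ell^2$. Let $S$ be the union of the orbits $O(\xi)$ with $\xi\in F$ and $\mu(\xi)\le\overline\nu$. By [13], $|S|=O(\ell^3)$, so we may take $\ell=\Theta(M^{1/3})$.

Since $O(1)=\{v_*\}$, we have $R_S\le1$. Suppose that $R^*(m)<1$. Then some $\xi\in F$ satisfies $R^*(m)<\xi\le R^*(m)+2/\ell^2$. Lemma 7(ii) and (2) give $R_S(m)\le\xi$. Thus $E_c(S)\le2/\ell^2$.

Next let $m\in B(S)$. Let $\xi_1,\xi_2$ be the consecutive fractions of denominator at most $\ell$ with $\xi_1\le R^*(m)<\xi_2$. The word $\omega_\ell(\xi)$ is constant for $\xi\in[\xi_1,\xi_2)$. Lemma 7(ii), applied to any $\xi\in(R^*(m),\xi_2)$, therefore gives $\mu_\ell(\xi_1)\le m$.

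On the other hand $\mu(\xi_1)>m$, since otherwise (2) would give $R_S(m)\le R^*(m)$. Apply Lemma 7(iii) to the least $n$ with $\mu_n(\xi_1)>m$. This yields
$$\mu_\ell(\xi_1)\le m<\mu_\ell(\xi_1)+D\overline\nu\theta^\ell .$$
There are $O(\ell^2)$ choices of $\xi_1$, so $|B(S)|=O(\ell^2\theta^\ell)$.

*Lower bounds.* Repetitions of $1^r0$ are feasible at the width $g_0(\hat v)$. By Lemma 7(ii), every $\xi\in(r/(r+1),1)$ therefore has its peak in $[v_\circ,g_0(\hat v)]$.

This range of rates contains $\Theta(\ell^2)$ reduced fractions of denominator at most $\ell$. At most $t^2$ of them have denominator at most $t$, so their denominators sum to $\Omega(\ell^3)$. Divide the range of peaks into $O(1)$ intervals of length $d/2$. One of these intervals yields a set $Q$ as in Lemma 8 whose orbits have $\Omega(\ell^3)$ points in total. Choose $\ell=\Theta(M^{1/3})$ so that this number exceeds $M$.

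Let $|S|\le M$. By Lemma 8, a level is at distance less than $db^{2\ell}/4$ from at most one of these points. So some $\xi\in Q$ has an orbit point with no such level. By Lemmas 9 and 7(i), every $m\in[\mu(\xi),\mu(\xi)+\epsilon_\ell]\subset[\underline\nu,\overline\nu]$ satisfies
$$R_S(m)\ge\xi+\frac1{K\ell^2}\ge R^*(m)+\frac1{K\ell^2}.$$
Hence $E_c(S)\ge1/(K\ell^2)$ and $|B(S)|\ge\epsilon_\ell$, as required.

*Uniform levels.* The upper bound follows from Theorem 1. For the lower bound, let $\Delta=\overline\nu/M$, and choose $j\ge r$ with $j=O(\ln M)$ and $g_0'(v_*)b^j\overline\nu\le\Delta/2$. For large $M$, repetitions of $01^j$ are feasible at the width $v_\circ+\Delta/2$.

The rates $\xi_i=1-i/(4(j+1))$, $i=1,2,3$, exceed $j/(j+1)$. So their peaks lie in $[v_\circ,v_\circ+\Delta/2]$, an interval with at most one level. Two of these peaks have the same set of levels at or below them, and hence the same value of $R_{U_M}$. By Lemma 7(iv), their values of $R^*$ differ by at least $1/(4(j+1))$. The waste at one of them is at least this large. ∎

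**Remark 2 (A single known width).** The lower bounds in Theorem 2 require one set of levels to serve all widths. If $m$ is known and $R^*(m)<1$, take the least multiple $\xi$ of $1/M$ above $R^*(m)$. By Lemma 7(ii) and (2), the orbit $O(\xi)$ has at most $M$ levels and wastes at most $1/M$ per step. □

## VI. Illustrative examples

For a linear plant with the Euclidean error, $g_0(v)=av+w_{\max}$ and $g_1(v)=bv+w_{\max}$, with $a\ge1>b>0$. In the coordinate $x=(v-v_*)/(v_\circ-v_*)$, these maps are $x\mapsto ax+1$ and $x\mapsto bx$, and $J=[0,1]$.

### A. Typical gains

We use a theorem of Hochman [14, Theorems 1.7 and 1.8]. Consider $A\ge2$ affine contractions of the line with common ratio $\lambda\in(0,1)$, depending real-analytically on a parameter in a compact interval. Suppose that no two distinct infinite addresses code the same point for all parameter values. Then, outside a parameter set of Hausdorff dimension zero, the attractor has dimension $\min\{1,\ln A/\ln(1/\lambda)\}$.

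**Proposition 1.** Fix $a\ge1$. For all $b\in(0,1)$ outside a set of Hausdorff dimension zero, $h\to h_\infty(a,b)$ as $\overline\nu\to\infty$.

*Proof.* Fix $1\le k<n$. Consider the $\binom nk$ maps $g_u$ with $|u|=n$ and $N(u)=k$, on the range of $b$ where $\lambda=a^{n-k}b^k<1$. Read an address backward in time as $0^{n_0}10^{n_1}1\cdots$. It codes the point
$$\sum_{j\ge0}b^j\,a^{n_0+\dots+n_{j-1}}\big(1+a+\dots+a^{n_j-1}\big),$$
where the bracket is zero if $n_j=0$. The coefficients of this power series determine $n_0,n_1,\dots$ in turn, so Hochman's theorem applies. Discard its exceptional sets for all $n,k$ and for countably many compact intervals covering each range of $b$.

Choose $Y\ge1$ so that these maps send $[0,Y]$ into itself. For large $\overline\nu$, all concatenations of their words are admissible from $v_\circ$. Among the images of $J$ under concatenations of $j$ words, take a maximal disjoint family. It has at most $P_{jn}$ members, and each corresponding image of $[0,Y]$ meets one of them.

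The attractor is thus covered by at most $P_{jn}$ intervals of length $(2Y+1)\lambda^j$. Its dimension is at most $nh/\ln(1/\lambda)$, so
$$h\ge\frac1n\min\Big\{\ln\frac1\lambda,\ \ln\binom nk\Big\}.$$
Let $n\to\infty$ with $k/n$ tending to the maximizer in Lemma 3. That lemma also supplies the matching upper bound. ∎

Example 1 of [1] has $a=1.2$ and $b=0.6$. Lemma 3 gives $h<0.412$, while $\ln(1/b)\approx0.511$. For large $M$, therefore, $M^{0.81}$ well-placed levels have a smaller worst-case waste than $M$ uniform ones.

### B. An exceptional gain

The exceptional set in Proposition 1 can be nonempty. Let $a=1$, $b=1/2$ and $\overline\nu\ge4w_{\max}$. We show that $h=\ln\varphi\approx0.481$, where $\varphi$ is the golden ratio, although $h_\infty(1,1/2)\approx0.536$.

The words $1$ and $01$ map $[0,1]$ onto its two halves, and their concatenations are admissible. At least $\varphi^{T-1}$ concatenations have length $T$, and at least a fraction $1/T$ of them have the same number of factors. These give distinct dyadic intervals of equal length, at least half of which are pairwise disjoint. Hence $h\ge\ln\varphi$.

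Conversely, an admissible word of length $T$ with $k$ ones maps $[0,1]$ onto $2^{-k}[y,y+1]$. Here $y=O(2^k)$ is an integer that is a sum of $T-k$ powers of two. So $y$ has at most $k+O(1)$ binary digits, of which at most $T-k$ are ones. The identity $\varphi^{-1}+\varphi^{-2}=1$ gives $\binom ni\le\varphi^{n+i}$. Therefore $P_T=O(T^2\varphi^T)$, and $h\le\ln\varphi$.

## VII. Conclusion and future work

Under Assumptions 1 and 2, we have determined how far the symbolic error system of [1] can be improved by moving its levels. For arbitrary margins, the best possible gain is the constant factor $\ln(1/b)/h$, and no planner with $M$-valued margins does asymptotically better. For corridors, periodic orbits reduce the waste from $\Theta(1/\ln M)$ to the optimal order $M^{-2/3}$.

These are worst-case results, and the hard tasks fit an optimal plan tightly. They measure the loss against the exact scalar model, and do not address the gap between that model and the plant. The corresponding trade-offs for non-concave models, active input constraints and random margins remain open.
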